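# Priced Caution: Index Policies for the Lower Tail of Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-horizon Bayesian bandits whose objective is a risk measure of the total reward of all arms. Such an objective is not a sum over arms, so the weakly coupled LP does not decompose. It can also be decided by exponentially rare events. We show that an index computed from each arm alone still competes with every adaptive policy.

Let $T$ be the horizon and $L\le T$ the cap on plays of one arm. For every convex, log-concave loss $\ell$, an index policy with $(1+\varepsilon)T+L$ plays earns a reward $V$ for which $\mathbb E\,\ell(22V/\varepsilon)$ is at most the optimal expected loss with $T$ plays. For conditional value-at-risk, the same number of plays gives a fraction $\varepsilon/7$ of the optimum, and $(1+5/\varepsilon^2)T+L$ plays give a fraction $1-\varepsilon$. The tail mass is not relaxed. The constants do not depend on it, on the number of arms or on the priors. The tradeoff in the loss bound has the best possible order among index rules.

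Exponential utility needs no extra plays. At every risk aversion $s$, an index policy retains a fraction $1-(L-1)/(2T)$ of the optimal certainty equivalent and loses at most $\ln(L+1)/s$. We also treat delays, several plays per step, and learning across episodes.

## 1 Introduction

We give polynomial-time policies with multiplicative guarantees for the risk of the joint return in a multi-armed bandit. A learner has $n$ independent arms with known priors and budgets, and makes $T$ plays. For expected reward, Guha and Munagala [11] (GM13 hereafter) price the plays, solve one program per arm, and lose a factor $2$ in scheduling these programs.

Guha [10] extends this method to episodic bandits and lists risk, with budgets and delays, among the features a planner must handle. Scores that add over arms fit his learning LP. He points out that the risk of the joint return couples the arms, and that his execution factors need not survive it [10, Section 3.5]. The joint return is what a risk-averse learner cares about, since one arm's failure is harmless if another succeeds.

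The standard criterion is lower-tail conditional value-at-risk with tail mass $\beta\in(0,1]$ [17]:

$$
\mathrm{CVaR}_\beta(V)=\max_z\Big\{z-\tfrac1\beta\,\mathbb E(z-V)^+\Big\}. \tag{1}
$$

It is the mean of the worst $\beta$ fraction of outcomes. Dynamic programming can optimize it [4], but over a state space exponential in $n$.

**The challenge of a rare event.** The usual rounding steps discard an arm with constant probability, or charge for a schedule that overruns. Either event can fill the whole tail when $\beta$ is small. Approximating a large-deviation exponent is also insufficient, because a constant factor in the exponent replaces $\beta$ by a power of $\beta$. We need a comparison that loses nothing in probability:

$$
\mathbb E\,\ell(V_B/c)\le\mathbb E\,\ell(V_A)\qquad\text{for every policy $A$ with $T$ plays}. \tag{2}
$$

Here $B$ is our policy, $\ell$ is a decreasing loss and $c$ is a constant.

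We prove (2) by running $A$ and $B$ on the same outcomes. The index at which $B$ stops is a random price. Given $B$'s history, the plays made only by $A$ are unprofitable at this price. Given $A$'s history, the plays made only by $B$ are profitable at it. Both statements concern exponential moments and hold after every history, however unlikely. Multiplying them compares the two tails without estimating either one.

**Contributions.**

- *Lower tails at an exact level.* An index policy with $(1+\varepsilon)T+L$ plays satisfies (2) with $c=\varepsilon/22$ for any given convex, log-concave loss (Theorem 3.2). This holds for arbitrary rested Markov arms. It yields guarantees for CVaR at every $\beta$, and for mean–variance when reward may be discarded (Corollaries 3.4 and 3.5).

- *Exponential utility at the hard horizon.* For Bayesian arms, GM13's factor $2$ holds at every level of risk aversion. The additive loss is at most $\ln(L+1)/s$, whatever the number of arms (Theorem 4.3). With caps $T/X$ the factor is at most $1+1/(2X-1)$, against $1+(2\pi X)^{-1/2}+O(X^{-1})$ in the risk-neutral, LP-relative bound of [10].

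- *Delays and episodes.* The tail guarantees transfer path by path to delayed reports and to several plays per step (Proposition 5.1). For unknown stationary priors with binding budgets, a product form of the learning LP's dual approximates exponential utility of the return over all episodes (Theorem 5.2). That result uses a constant factor more episodes.

- *Limits of index rules.* For (2), index rules need $c=O(\varepsilon)$ and need $\Omega(L)$ extra plays. Convexity of the loss alone is insufficient. For CVaR, even priorities tuned to the whole instance lose an unbounded factor without extra plays (Appendix A).

We do not determine whether a polynomial-time policy outside the class of priority rules can avoid the extra plays for CVaR.

Section 2 defines the index. Section 3 proves the tail comparisons, Section 4 treats the hard horizon, and Section 5 adds delays and episodes. The appendices contain the examples and two execution proofs.

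### 1.1 Other related work

**Indices and risk.** Our index calibrates an arm against a charge per play, as the Gittins index does [8]. Segments and their decreasing charges come from Weber's proof [20]. Denardo, Park and Rothblum [7] show that a priority rule is optimal for exponential utility when play ends through a termination event; see also [6]. Their model has no fixed horizon, and their theorem does not cover CVaR. Our break-even equation is related to the Aumann–Serrano measure of riskiness [2].

**Threshold objectives.** The closest guarantees concern variables that are probed once. Goel, Guha and Munagala [9] use extra budget to minimize an expected minimum. Wang, Gupta and Williams [19] match the optimal probability of seeing $k$ heads among costly coins, with a factor $O(\log k)$ more budget. They keep the threshold exact. We scale it, but allow general rewards and arms that evolve over many plays. The adaptive knapsack with a reward target has been treated by dynamic programming and heuristics [13]. Our coupling of risk aversion to the price of time resembles the critical scale of Jiang, Li, Liu and Singla [14], whose objective is expected cost.

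**Risk-averse learning.** Regret analyses such as [3, 18] compete with the arm of best risk profile. Bongole et al. [5] bound the Bayesian CVaR of regret from below. These results do not approximate the optimal finite-horizon policy, and regret upper bounds are uninformative when $n$ exceeds $T$. Mean–variance optimization is NP-hard in general Markov decision processes [16].

## 2 Model and the risk index

### 2.1 Model

Arm $i$ has a finite acyclic state graph with root $o_i$. A play at a nonterminal state $u$ returns a reward $Y\in[0,1]$ and a next state $u^+$, drawn from a known law with finite support. Arms are independent, and an arm keeps its state while it is not played. Every path has at most $L\le T$ plays. An uncapped arm is cut at depth $T$.

An arm is *exchangeable* if three conditions hold:

- Its rewards are i.i.d. with law $\nu_i(\theta,\cdot)$ given a latent quality $\theta$.
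- Its state is a sufficient statistic of the observed rewards.
- It becomes terminal after a fixed number $L_i$ of plays.

This is the Bayesian bandit, with $L_i$ the smaller of the cap and the remaining budget. It includes one episode of a meta-bandit, conditioned on the earlier episodes [10, Section 2.3]. Section 3 does not require exchangeability.

Let $\mathcal A_T$ be the set of adaptive, possibly randomized policies making at most $T$ plays. They receive immediate feedback, so they can imitate any policy with delayed feedback. Write $V_A$ for the total reward of $A$, and $\mathcal F_A$ for its final history, including its coins.

Sample each arm's whole path in advance and call it the arm's *tape*. A policy reads a prefix of each tape. Given its history, the unread parts are independent and are distributed as paths from the current states.

### 2.2 Single-arm prices

**Definition 2.1 (Tilt and index).** A *tilt* is a continuous nondecreasing function $S:[0,\infty)\to(0,\infty)$ such that $S(x)/x$ is nonincreasing. At price $x\ge0$, a run with $W$ plays and reward $V$ has factor

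$$
D_x=\exp\{xW-S(x)V\}.
$$

Put $\phi_x=1$ at terminal states. At other states put

$$
\pi_x(u)=\mathbb E_u\big[e^{x-S(x)Y}\phi_x(u^+)\big],\qquad \phi_x(u)=\min\{1,\pi_x(u)\}. \tag{3}
$$

The *index* of a nonterminal state is $\iota(u)=\sup\{x\ge0:\pi_x(u)\le1\}\in[0,\infty]$.

Thus $\pi_x(u)$ is the least value of $\mathbb ED_x$ over stopping rules that play at least once, and $\pi_0(u)\le1$. For $0\le y<x$, the condition on $S(x)/x$ gives $D_y\le D_x^{y/x}$. By Jensen's inequality,

$$
\mathbb ED_x\le1\quad\Longrightarrow\quad\mathbb ED_y\le1. \tag{4}
$$

Since $\pi_x(u)$ is continuous in $x$, it is at most $1$ for finite $x\le\iota(u)$ and at least $1$ for $x\ge\iota(u)$.

One backward pass therefore tests whether $\iota(u)\ge x$, and bisection finds the index. In running-time statements we treat these one-dimensional searches and real arithmetic as exact.

The *segment* from $u$ plays once and continues until the state is terminal or has index below $\iota(u)$. Its *level* is $\iota(u)$.

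**Lemma 2.2 (Profitable and unprofitable plays).**

(i) The segment from $u$ has $\mathbb ED_x\le1$ for every finite $x\le\iota(u)$. If $x=\iota(u)<\infty$, equality holds, and at a state $v$ inside the segment the remaining factor has mean $\phi_x(v)\le1$.

(ii) If every nonterminal arm has index at most $x<\infty$, every joint policy started from these states has $\mathbb ED_x\ge1$.

*Proof.* (i) Let $x=\iota(u)<\infty$. The segment plays only where $\pi_x\le1$ and stops only where $\phi_x=1$. It therefore attains the recursion (3), and $\mathbb ED_x=\pi_x(u)=1$. If $\iota(u)=\infty$, it attains (3) for every $x$ above all finite indices, so $\mathbb ED_x=\pi_x(u)\le1$. Smaller prices follow from (4).

(ii) By (3), the running factor $D_x$ times $\prod_i\phi_x(u_i)$ is a submartingale, where $u_i$ is arm $i$'s current state. It starts at $1$, and the product never exceeds $1$. ∎

### 2.3 The policy

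**Algorithm 1 (The risk-index policy).** Given a tilt and a threshold $H$:

1. At each step, play the nonterminal arm of largest index. Break ties toward the smaller label.
2. Stop at the first end of a segment at which at least $H$ plays have been made, or when all arms are terminal.

Here each tape is cut into successive segments, starting from its root. Their levels strictly decrease. The *charge* of a play is the level of its segment. Equivalently, it is the least index at which the arm has been played so far, including this play. The *key* of a play is its charge, with ties ordered by arm label.

An arm that starts a segment keeps top priority until the segment ends. The algorithm thus reads whole segments in decreasing order of key. It makes fewer than $H+L$ plays and respects every cap.

## 3 From the index to a tail guarantee

### 3.1 The exchange

Run Algorithm 1, called $B$, and a policy $A\in\mathcal A_T$ on the same tapes, with $H>T$. Let $\sigma$ be the largest index of a nonterminal arm when $B$ stops, or $0$ if there is none. Every play of $B$ is made at index at least $\sigma$.

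Let $W'$ and $V'$ be the number and reward of the plays made by $A$ but not by $B$. Let $W''$ count the plays made by $B$ but not by $A$. Then

$$
V_A\le V_B+V',\qquad W'\le T,\qquad W''\ge W'+H-T\ \text{ unless }\sigma=0. \tag{5}
$$

**Lemma 3.1 (Two-sided exchange).** On $\{\sigma<\infty\}$,

$$
\mathbb E\big[e^{\sigma W'-S(\sigma)V'}\,\big|\,\mathcal F_B\big]\ge1. \tag{6}
$$

For every fixed $x\in[0,\infty)$,

$$
\mathbb E\big[e^{(x\wedge\sigma)W''-S(x)V_B}\,\big|\,\mathcal F_A\big]\le1. \tag{7}
$$

*Proof.* Condition on $\mathcal F_B$, which fixes $\sigma$. Simulate $A$, answering its requests from the entries $B$ has read whenever possible. The other requests form a policy started from $B$'s final states. Lemma 2.2(ii) gives (6).

Now condition on $\mathcal F_A$ and simulate $B$ in the same way. Suppose $B$ requests an unread entry at state $u$. The segment that $B$ is executing has level at most $\iota(u)$. Hence $B$ completes the segment from $u$ before it switches arms or stops. Call this shorter segment a block.

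The plays counted by $W''$ split into successive complete blocks. The start of each block is determined by the past, and its level $\iota$ is at least $\sigma$. Give a block the factor $D_{x\wedge\iota}$. By Lemma 2.2(i), the product of these factors is a supermartingale, so its mean is at most $1$.

A block with $\tau$ plays and reward $v$ has factor at least $e^{(x\wedge\sigma)\tau-S(x)v}$, because $S$ is nondecreasing. The blocks earn at most $V_B$ in total. This proves (7). ∎

The price in (6) is random, while the tilt in (7) must be fixed in advance. We will average (7) over $x$. The $H-T$ extra plays pay for this averaging.

### 3.2 Log-concave losses

A *log-concave loss* is a continuous convex function $\ell:[0,\infty)\to[0,1]$ with $\ell(0)=1$ and $\ell(v)\to0$, such that $h=-\ln\ell$ is convex with values in $[0,\infty]$. Examples are $e^{-sv}$ and the lower partial moments $((1-v/z)^+)^p$ with $p\ge1$.

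For $a>0$, let $r(a)$ be the unique solution of $\ell(r)=e^{-a}$. It is continuous and increasing in $a$.

**Theorem 3.2 (Tail comparison).** Let $\ell$ be a log-concave loss and $0<\varepsilon\le1$. Put

$$
\eta=\frac{2\varepsilon}5,\qquad a(x)=xT+\frac1\eta,\qquad S(x)=\frac{2a(x)}{r(a(x))}.
$$

Algorithm 1 with this tilt and $H=(1+\varepsilon)T$ satisfies

$$
\mathbb E\,\ell(22V_B/\varepsilon)\le\mathbb E\,\ell(V_A)\qquad\text{for every }A\in\mathcal A_T.
$$

*Proof.* Convexity of $h$ makes $h(v)/v$ nondecreasing, so $S$ is nondecreasing. Both $S(x)/a(x)$ and $a(x)/x$ are nonincreasing. Hence $S$ is a tilt. Put $\kappa=8/\eta=20/\varepsilon$.

*A scalar bound.* For all finite $x,v\ge0$,

$$
2S(x)v\le\tfrac12\eta xT+h(\kappa v). \tag{8}
$$

Write $a=a(x)\ge1$ and $r=r(a)$. If $\kappa v\ge r$, then $h(\kappa v)\ge\kappa va/r\ge2S(x)v$. If $\kappa v<r$, convexity of $\ell$ gives

$$
h(\kappa v)\ge1-\ell(\kappa v)\ge(1-e^{-a})\frac{\kappa v}r\ge\frac{4v}{\eta r}.
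$$

Then $2S(x)v=4xTv/r+4v/(\eta r)\le4xT/\kappa+h(\kappa v)$, which is (8).

*Plays made only by $A$.* Let $\sigma<\infty$ and $a=a(\sigma)$. For every $v\ge0$,

$$
\ell(2v)\ge\frac{e^{-S(\sigma)v}-e^{-a}}{1-e^{-a}}.
$$

Indeed, the right side is negative if $2v>r(a)$. Otherwise it is at most $e^{-S(\sigma)v}$, and $h(2v)\le S(\sigma)v$ by convexity. Multiply by $e^{\sigma W'}$ at $v=V'$, and use (6) and $W'\le T$:

$$
\mathbb E\big[\ell(2V')e^{\sigma W'}\,\big|\,\mathcal F_B\big]
\ge\frac{1-e^{-1/\eta}}{1-e^{-a}}\ge\frac1{\eta a}\ge e^{-\eta\sigma T}. \tag{9}
$$

The middle inequality holds because $(1-e^{-t})/t$ decreases.

*Plays made only by $B$.* Average (7) over an independent exponential price $x$ of rate $\eta T$, and keep only $x\ge\sigma$. That range has probability $e^{-\eta\sigma T}$. On it, $x=\sigma+\xi/(\eta T)$ with $\xi$ standard exponential. Hence $a(x)\le(1+\xi)a(\sigma)$ and $S(x)\le(1+\xi)S(\sigma)$. By Jensen's inequality over $\xi$,

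$$
M=\mathbf 1\{\sigma<\infty\}\,e^{\sigma W''-\eta\sigma T-2S(\sigma)V_B}
\qquad\text{satisfies}\qquad\mathbb E[M\mid\mathcal F_A]\le1.
$$

By (5), (8) and $\varepsilon=5\eta/2$,

$$
M\ge\mathbf 1\{\sigma<\infty\}\,e^{\sigma W'+\eta\sigma T}\,\ell(\kappa V_B).
$$

*Combining the bounds.* Since $V_A\le2\max\{V_B,V'\}$, we have $\ell(V_A)\ge\ell(2V_B)\ell(2V')$. Condition first on $\mathcal F_A$, then on $\mathcal F_B$, and apply (9):

$$
\mathbb E\,\ell(V_A)\ge\mathbb E[\ell(V_A)M]\ge\mathbb E\big[\ell(2V_B)\ell(\kappa V_B);\ \sigma<\infty\big].
$$

The convex function $h$ is superadditive, and $\kappa+2\le22/\varepsilon$. The last integrand is therefore at least $\ell(22V_B/\varepsilon)$.

Finally, $W''\ge\varepsilon T$ on $\{\sigma=\infty\}$. Then (7) and (8) give

$$
\mathbb E[\ell(\kappa V_B);\ \sigma=\infty]\le e^{-(\varepsilon-\eta/2)xT}\qquad\text{for every }x.
$$

This event contributes no loss. ∎

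### 3.3 Conditional value-at-risk

For the shortfall in (1), an affine tilt gives better constants and lets the reward factor approach $1$.

**Theorem 3.3 (Shortfall comparison).** Fix $z>0$ and $0<c<1$. Put

$$
s=\frac{1-c}{2cz},\qquad\gamma=\frac T{(1-c)z},\qquad\Delta=\frac{5cT}{(1-c)^2}.
$$

Algorithm 1 with $S(x)=s+\gamma x$ and $H=T+\Delta$ satisfies

$$
\mathbb E(z-V_B/c)^+\le\mathbb E(z-V_A)^+\qquad\text{for every }A\in\mathcal A_T.
$$

*Proof.* The parameters satisfy $\Delta\ge2\gamma/s+\gamma cz$. By (5) and (7),

$$
\Pr(\sigma=\infty,\ V_B<cz)\le e^{scz-x(\Delta-\gamma cz)}\qquad\text{for every }x,
$$

so this probability is zero. Let $\Omega=\{\sigma<\infty,\ V_B<cz\}$. On $\Omega$, put $r=z-V_B$ and $t=S(\sigma)r$. Since $\gamma r\ge T$, we have $t-\sigma T\ge sr$.

Convexity of the exponential gives

$$
(r-v)^+\ge r\,\frac{e^{-S(\sigma)v}-e^{-t}}{1-e^{-t}}\qquad(v\ge0).
$$

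As in (9), it follows from (6) that on $\Omega$,

$$
\mathbb E\big[(r-V')^+e^{\sigma W'}\,\big|\,\mathcal F_B\big]
\ge r\,\frac{1-e^{\sigma T-t}}{1-e^{-t}}\ge r\,\frac{t-\sigma T}t\ge\frac{rs}{s+\gamma\sigma}\ge re^{-\gamma\sigma/s}. \tag{10}
$$

Average (7) over an exponential price of rate $\gamma/s$, keeping only $x\ge\sigma$. The integral equals

$$
\frac{\exp\{\sigma(W''-\gamma/s-\gamma V_B)-sV_B\}}{1+sV_B}.
$$

By (5) and the bound on $\Delta$, this is at least

$$
M=\mathbf 1_\Omega\,e^{\sigma W'+\gamma\sigma/s-2sV_B}.
$$

Thus $\mathbb E[M\mid\mathcal F_A]\le1$. Using $(z-V_A)^+\ge(r-V')^+$ and (10),

$$
\mathbb E(z-V_A)^+\ge\mathbb E\big[(z-V_A)^+M\big]\ge\mathbb E\big[(z-V_B)e^{-2sV_B};\ \Omega\big].
$$

For $0\le v\le z$ we have $(z-v)e^{-2sv}\ge z-(1+2sz)v=z-v/c$. This proves the claim. ∎

Markov's inequality gives a bound on the failure probability itself:

$$
\Pr(V_B\le\theta cz)\le\frac{\Pr(V_A<z)}{1-\theta}\qquad(0<\theta<1).
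$$

**Corollary 3.4 (CVaR at every level).** For every $\beta\in(0,1]$ and $c\in(0,1)$, some target $z$ in Theorem 3.3 gives

$$
\mathrm{CVaR}_\beta(V_B)\ge c\,\max_{A\in\mathcal A_T}\mathrm{CVaR}_\beta(V_A).
$$

For $0<\varepsilon<1$, the factor $c=\varepsilon/7$ needs at most $(1+\varepsilon)T+L$ plays. The factor $c=1-\varepsilon$ needs at most $(1+5/\varepsilon^2)T+L$ plays.

If rewards are multiples of $1/d$, the target can be found in time polynomial in $d$, $T$ and the total size of the state graphs. The number of operations does not depend on $\beta$.

*Proof.* Take an optimal $A$, and let $z$ be a $\beta$-quantile of $V_A$ in its support. This $z$ attains the maximum in (1). If $z=0$, the optimum is zero. Otherwise Theorem 3.3 gives $\mathrm{CVaR}_\beta(V_B/c)\ge\mathrm{CVaR}_\beta(V_A)$, and CVaR is positively homogeneous. For $c=\varepsilon/7$ we have $\Delta\le35\varepsilon T/36$.

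There are at most $dT$ candidate targets. Appendix B.2 computes the law of $V_B$ for each. Choose the one with the largest CVaR. ∎

Mean–variance utility can fall when reward rises. Its monotone version lets the learner discard reward [15].

**Corollary 3.5 (Mean–variance).** Fix $\lambda>0$ and $A\in\mathcal A_T$. Put $z=\mathbb EV_A+1/(2\lambda)$ and $c=\varepsilon/22$. Apply Theorem 3.2 with $\ell(v)=((1-v/z)^+)^2$. Then $U=\min\{V_B,cz\}$ satisfies

$$
\mathbb EU-\lambda\operatorname{Var}U\ge c\,(\mathbb EV_A-\lambda\operatorname{Var}V_A).
$$

*Proof.* Every bounded $X$ satisfies

$$
\mathbb EX-\lambda\operatorname{Var}X\ge z-\frac1{4\lambda}-\lambda\,\mathbb E(z-X)^2,
$$

with equality for $X=V_A$. The theorem gives $\mathbb E(z-U/c)^2\le\mathbb E(z-V_A)^2$. So $U/c$ has at least the utility of $V_A$. Scaling by $c$ multiplies the mean by $c$ and the variance by $c^2\le c$. ∎

## 4 Exponential utility at the hard horizon

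Fix $s>0$ and use the constant tilt $S\equiv s$. Every index is then at most $s$. The objective is the certainty equivalent

$$
\mathrm{CE}_s(V)=-\tfrac1s\ln\mathbb Ee^{-sV},\qquad \mathrm{OPT}_s=\max_{A\in\mathcal A_T}\mathrm{CE}_s(V_A).
$$

In this section $B$ follows the index and stops after $T$ plays, even inside a segment.

### 4.1 A certificate for every policy

Define a law $Q$ on the tapes by weighting each segment of level $x$ by its factor $D_x$. These factors have conditional mean $1$ by Lemma 2.2(i). Let $x_1\ge x_2\ge\cdots$ be the charges of all plays on all tapes, padded with zeros. This is the order in which $B$ reads them. Put $R=x_1+\dots+x_T$.

**Lemma 4.1 (Exponential certificate).** Every $A\in\mathcal A_T$ has $\mathbb Ee^{-sV_A}\ge\mathbb E_Qe^{-R}$.

*Proof.* Let $R_A\le R$ be the total charge of $A$'s plays. On $\mathcal F_A$, the density of $Q$ is $e^{R_A-sV_A}$ times the mean remaining factors of the unfinished segments. These means are at most $1$. Hence $\mathbb Ee^{-sV_A}\ge\mathbb E_Qe^{-R_A}\ge\mathbb E_Qe^{-R}$. ∎

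### 4.2 Truncation and execution

The next lemma is an exponential form of the truncation theorem of Guha, Munagala and Pál [12].

**Lemma 4.2 (Truncation under risk).** Consider a segment of an exchangeable arm, with level $x$ and length $\tau$. Let $V_j$ be the reward of its first $j$ plays. For an integer $m\ge1$, put $b_m=\min\{1,m/L\}$. Then

$$
\mathbb E\,e^{b_mx(\tau\wedge m)-sV_{\tau\wedge m}}\le1,
\qquad
\mathbb E\big[e^{xm-sV_m};\ \tau\ge m\big]\le1+Q(\tau\ge m). \tag{11}
$$

*Proof.* Put $\psi=-\ln\int e^{-sy}\nu_i(\theta,dy)\ge0$. Under $\widetilde{\mathbb E}$, draw $\theta$ from its current posterior and draw rewards i.i.d. from $e^{\psi-sy}\nu_i(\theta,dy)$. For any bounded stopping time $\rho$, and any $Z$ determined by the first $\rho$ rewards, this change of measure gives

$$
\mathbb E[e^{-sV_\rho}Z]=\widetilde{\mathbb E}[e^{-\psi\rho}Z].
$$

In particular, $\widetilde{\mathbb E}e^{(x-\psi)\tau}=\mathbb ED_x=1$.

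Since $b_m\tau\le\tau\wedge m\le\tau$, the first expectation in (11) is at most $\widetilde{\mathbb E}e^{b_m(x-\psi)\tau}$. Jensen's inequality bounds this by $1$.

The second expectation equals $\widetilde{\mathbb E}[e^{(x-\psi)m};\tau\ge m]$. Its integrand is at most $1$ when $\psi\ge x$, and at most $e^{(x-\psi)\tau}$ otherwise. Finally, $\widetilde{\mathbb E}[e^{(x-\psi)\tau};\tau\ge m]=Q(\tau\ge m)$. ∎

**Theorem 4.3 (Execution within the horizon).** For exchangeable arms and every $s>0$,

$$
\mathrm{CE}_s(V_B)\ge\max\Big\{\Big(1-\frac{L-1}{2T}\Big)\mathrm{OPT}_s,\ \ \mathrm{OPT}_s-\frac{\ln(L+1)}s\Big\}.
$$

*Proof.* *The multiplicative bound.* Start from a joint state between segments, with $m$ steps left. Let $U_m$ be the mean of $e^{-sV}$ for $B$'s remaining reward $V$. Number the future charges from this state and put

$$
Z_m=\mathbb E_Q\exp\Big\{-\sum_{t=1}^mb_{m+1-t}\,x_t\Big\},\qquad\Phi(m)=b_1+\dots+b_m.
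$$

We prove $U_m\le Z_m$ by induction on $m$. Both are $1$ if $m=0$ or all arms are terminal.

Let the next segment have level $x$ and length $\tau$, and put $\tau'=\tau\wedge m$. Write $Z^+$ for $Z_{m-\tau'}$ at the state reached. Define

$$
C=e^{x\Phi(m-\tau')}Z^+,\qquad G=e^{x(\Phi(m)-\Phi(m-\tau'))-sV_{\tau'}}.
$$

Later charges are at most $x$, so $C\ge1$. Also $C=1$ when $\tau\ge m$. The definition of $Z_m$ and the induction hypothesis give

$$
Z_m=e^{-x\Phi(m)}\,\mathbb E_QC,\qquad U_m\le e^{-x\Phi(m)}\,\mathbb E[GC].
$$

We have $\Phi(m)-\Phi(m-\tau')\le b_m\tau'$. Hence $\mathbb EG\le1$ by (11), and $G\le D_x$ on $\{\tau<m\}$. Therefore

$$
\mathbb E[GC]=\mathbb EG+\mathbb E[G(C-1)]\le1+\mathbb E_Q[C-1]=\mathbb E_QC.
$$

This completes the induction.

The weights $b_{T+1-t}$ are nonincreasing in $t$ and have average $\alpha=1-(L-1)/(2T)$. The charges are also nonincreasing. Chebyshev's sum inequality and Jensen's inequality give

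$$
U_T\le\mathbb E_Qe^{-\alpha R}\le(\mathbb E_Qe^{-R})^\alpha.
$$

Now apply Lemma 4.1.

*The additive bound.* Let $\Omega_t$ be the event that a segment starts after exactly $t$ plays. On it no segment is unfinished. The density of $Q$ on the history is then $\exp\{x_1+\dots+x_t-sV\}$, where $V$ is the reward so far.

Put $m=T-t$. The new segment contains play $T$ exactly when $\tau\ge m$, which requires $T-L\le t<T$. Moreover, $x_1+\dots+x_t+mx_{t+1}\ge R$. By (11),

$$
\mathbb E\big[e^{-sV_B};\ \Omega_t,\ \tau\ge m\big]
\le\mathbb E_Qe^{-R}+\mathbb E_Q\big[e^{-R};\ \Omega_t,\ \tau\ge m\big].
$$

The event $\Omega_*$ that all arms end before play $T$ contributes $\mathbb E_Q[e^{-R};\Omega_*]$. This event and the $L$ events above partition the tapes. Summing gives $\mathbb Ee^{-sV_B}\le(L+1)\,\mathbb E_Qe^{-R}$. Apply Lemma 4.1 again. ∎

**Chernoff bounds.** Any bound $\Pr(V_A\le z)\le e^{sz}\mathbb Ee^{-sV_A}$ certified for any policy holds for an index policy up to a factor $L+1$. The target and the horizon are unchanged. In terms of entropic value-at-risk [1], index policies at tail mass $(L+1)\beta$ match the optimum at tail mass $\beta$.

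**Misspecification.** The certainty equivalent equals $\inf_{P'}\{\mathbb E_{P'}V+\mathrm{KL}(P'\|P)/s\}$, where $P$ is the model's law of the tapes. Theorem 4.3 therefore also approximates this robust objective. The alternative law $P'$ may make the arms dependent.

**Expected reward.** For $0\le V\le T$ we have $(1-sT/2)\,\mathbb EV\le\mathrm{CE}_s(V)\le\mathbb EV$. A small $s$ thus gives expected reward arbitrarily close to a fraction $\alpha$ of the optimum. With caps $T/X$, the loss is at most $1/(2X)$. The square-root loss in [10] is necessary only relative to the LP.

## 5 Delays and episodes

### 5.1 Delayed reports and several plays per step

Suppose the arms are exchangeable, and a play of arm $i$ at step $t$ is reported before step $t+\delta_i$, where $1\le\delta_i\le\delta$. Up to $K$ distinct arms may be played at each step. We adapt the buffering of [10, 11] to priorities that change as reports arrive.

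**Proposition 5.1 (Pathwise transfer, proved in Appendix B.1).** For $0<\varepsilon\le1$, there is a schedule that respects delays and caps and, on every tape, makes all the plays of Algorithm 1 within

$$
(1+\varepsilon)\frac{H+L}K+L+w\ \text{ steps},\qquad w=\delta\Big(1+\frac{3\ln\delta}\varepsilon\Big).
$$

Rewards are nonnegative, so every comparison in Section 3 holds for this schedule. A competitor with $T$ steps belongs to $\mathcal A_{KT}$. Taking $H=(1+\varepsilon)KT$ requires at most $(1+\varepsilon)^2T+3L+w$ steps. For fixed $\varepsilon$, the term $w$ is $o(T)$ whenever $\delta\ln(2\delta)=o(T)$.

### 5.2 Learning the recurring priors

Take the stationary model of [10] with immediate feedback. Each arm has an unknown recurring prior, independently across arms, and draws a fresh quality from it in every episode. An episode has $T$ steps. Each arm has a cap of at most $L$ per episode and an arbitrary total budget.

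The supplied finite state graph of an arm has $N$ episode layers. Closing an episode at state $u$ leads to a state $u^\to$ in the next layer. Let $\mathrm{OPT}_{s,N}$ be the optimal certainty equivalent of the total reward over $N$ episodes.

An arm must now decide when to close each experiment, so Lemma 3.1 does not apply. A single balanced price, as in [11], still gives a guarantee for exponential utility.

**Theorem 5.2 (Risk across episodes).** Let $L\le T/2$ and let $k\ge1$ be an integer. In time polynomial in the state graphs, one can compute a policy for $(2k+1)N$ episodes that respects the original caps and budgets and satisfies

$$
\mathrm{CE}_s(V)\ge\frac k{k+1}\,\mathrm{OPT}_{s,N}.
$$

*Proof.* Put $\phi_x=1$ after layer $N$. Elsewhere put

$$
\phi_x(u)=\min\big\{\phi_x(u^\to),\ \mathbb E_u[e^{x-sY}\phi_x(u^+)]\big\},
$$

omitting the second term where a play is forbidden. The function $g(x)=-\sum_i\ln\phi_x(o_i)$ is nonnegative and continuous, and $g(s)=0$. Put $H=kNT$ and choose $x\in[0,s]$ with $g(x)=xH$.

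*The certificate.* Under any $N$-episode policy, $e^{xW-sV}\prod_i\phi_x(u_i)$ is a submartingale. Since $W\le NT$,

$$
s\,\mathrm{OPT}_{s,N}\le xNT+g(x)=x(NT+H).
$$

*The plan.* Run each arm's minimizing program alone. Its plays and reward $(W_i,V_i)$ satisfy $\mathbb Ee^{xW_i-sV_i}=\phi_x(o_i)\le1$. Let $J$ be the first label with $W_1+\dots+W_J\ge H$, or $n$ if there is none. By independence and optional stopping,

$$
\Lambda=\prod_{i\le J}\frac{e^{xW_i-sV_i}}{\phi_x(o_i)}
$$

has mean $1$. Either these arms make at least $H$ plays, or their values $\phi_x(o_i)$ multiply to $e^{-xH}$. In both cases $e^{-s\sum_{i\le J}V_i}\le\Lambda e^{-xH}$. Their reward thus has certainty equivalent at least $xH/s$.

*Execution.* In each episode, scan the unfinished programs in label order. Run an arm's next layer if at most $T/2$ steps have been used, and skip the arm otherwise. A layer that starts always fits.

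Until arm $i$ finishes, the episodes that serve it depend only on earlier arms. By stationarity, its program has its standalone law, independently of those arms. An arm $i\le J$ is skipped only when earlier arms make more than $T/2$ plays in the episode. They make fewer than $H$ plays in total, so there are fewer than $2kN$ skips. All programs with $i\le J$ therefore finish, and other plays only add reward. ∎

## A Illustrative Examples

An *index rule* gives each state a priority that may depend on its own arm, the loss and the horizons, but not on the other arms. Ties are broken by labels, which we may choose. A *lottery* has cap $1$ and pays $1$ or $0$ with equal probability. A *sure arm* has cap $1$ and a deterministic reward.

**Example A.1 (Both terms in the extra plays are needed).** Take $\ell(v)=(1-v)^+$. Suppose an index rule with $T+\Delta$ plays satisfies (2) on all instances, where $0\le\Delta<T$ is an integer. Consider lotteries and sure arms paying $1/T$.

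If the rule prefers lotteries, offer $T$ sure arms and $T+\Delta$ lotteries. The optimal loss is zero and the rule's loss is positive. So the rule must prefer sure arms.

Now offer $\Delta+1$ sure arms and $T+\Delta$ lotteries. Playing only lotteries has loss $2^{-T}$. The rule's scaled loss is

$$
2^{-(T-1)}\Big(1-\frac{\Delta+1}{cT}\Big)^+.
$$

Hence $c\le2(\Delta+1)/T$. This matches the order of Theorems 3.2 and 3.3 for small $c$.

*The cap term.* Let $L$ be a multiple of $10$ and $T=3L/2$. A *chain* is a Markov arm that pays nothing for $L-1$ plays, and then pays $1$ except with probability $2^{-6L/5}$. Offer many chains and many lotteries. One chain and $L/2$ lotteries have loss $2^{-17L/10}$.

Give the rule $H<T+L/5$ plays. If some chain state ranks below the lotteries, no chain finishes. Otherwise no lottery is played and at most one chain finishes. The rule earns zero with probability at least $\min\{2^{-H},2^{-6L/5}\}>2^{-17L/10}$. So (2) fails for every $c$.

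**Example A.2 (Tuning priorities does not remove the extra plays).** With unit caps, any priority rule plays a fixed set of arms, even if its priorities depend on the whole instance. Let $T=2^J\Delta$ for positive integers $J,\Delta$, and let $q$ be small. There are two kinds of arms:

- Each of $T+\Delta$ *common* arms pays $1/(j+1)$ with probability $q^j$ for $1\le j\le T$. It pays $1$ otherwise, which we count as $j=0$.
- For $r=1,\dots,T$, one *scarce* arm pays $0$ with probability $q^{2r-1}$, and pays $T$ otherwise.

Dividing rewards by $T$ puts them in $[0,1]$ without changing ratios. Call the exponent of $q$ the cost of an outcome, and put $k=T^2+\Delta^2$.

A set of $T+\Delta$ arms that omits $m$ scarce arms has at most $a=m+\Delta$ common arms. All its scarce arms fail at cost at most $T^2-m^2$. Giving each common arm the outcome $j=\lfloor a/2\rfloor$ costs at most $a^2/2\le m^2+\Delta^2$ in total, and earns at most $2$. Thus $\Pr(V\le2)=\Omega(q^k)$ as $q\to0$.

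*Adaptive solution.* Play common arms until the cost of the first $m$ outcomes exceeds $m^2+\Delta^2$. Then play scarce arms $m+1,\dots,T$. A switch followed by no scarce reward costs at least $k+1$.

If there is no switch, consider the plays in $(m,2m]$ for $m=\Delta,2\Delta,\dots,T/2$. Their values $j+1$ sum to at most $4m^2+\Delta^2+m\le6m^2$. By Cauchy–Schwarz they earn at least $1/6$. Hence $\Pr(V<J/6)=O(q^{k+1})$.

Take $\beta=q^{k+1/2}$. The adaptive policy has CVaR at least $J/6-o(1)$ with $T$ plays. Every priority rule with $T+\Delta$ plays has CVaR at most $2$. The ratio grows at least as $\log(T/\Delta)$.

**Example A.3 (Convexity is not enough).** Let $T=2$. Fix any number of plays $H\ge2$ and any $c\in(0,1]$. Put $y=c/(4H)$, $p=2^{-H}$ and

$$
\ell(v)=(1-p)(1-v/y)^++p(1-v)^+.
$$

Offer $H$ lotteries and $H$ sure arms paying $y$. One arm of each kind has loss at most $p/2$. An index rule plays only one kind. Its scaled loss is $p$ with lotteries and $\ell(1/4)=3p/4$ with sure arms. Thus Theorem 3.2 has no analogue with uniform constants for all convex losses.

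## B Execution proofs

### B.1 Proof of Proposition 5.1

Let $p_i$ and $q_i$ count arm $i$'s plays and reports so far. The arm is *ready* if $p_i<L_i$ and $p_i\le(1+\varepsilon)q_i$. Its priority is the key of entry $q_i+1$ on its tape, which the reports determine. At each step, play up to $K$ ready arms of highest priority.

Let $n_i$ be the number of plays Algorithm 1 makes of arm $i$ on the same tapes. That algorithm reads exactly the entries whose key is at least its last key. Hence arms with $q_i<n_i$ outrank all others.

Call a play *early* if it is made while $q_i<n_i$. An arm with $n_i\ge1$ has at most $(1+\varepsilon)(n_i-1)+1$ early plays. There are therefore at most $(1+\varepsilon)(H+L)$ early plays in total.

Fix $i$ and a step that begins with $p_i<n_i$. Either arm $i$ is played, or $K$ early plays of other arms are made, or arm $i$ is not ready. The first case occurs at most $L$ times, and the second at most $(1+\varepsilon)(H+L)/K$ times.

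In the third case, $\varepsilon q_i<p_i-q_i\le\delta-1$, so $1+\varepsilon q_i<\delta$. Within $\delta$ steps, $q_i$ rises by at least $\max\{1,\varepsilon q_i\}\ge(1+\varepsilon q_i)/2$. This multiplies $1+\varepsilon q_i$ by at least $1+\varepsilon/2\ge e^{\varepsilon/3}$. The steps of the third kind are thus covered by at most $1+3\varepsilon^{-1}\ln\delta$ windows of length $\delta$. Summing the three cases proves the bound. ∎

### B.2 The law of the index policy's reward

There is at most one key per state. Algorithm 1 reaches its threshold in the segment with a given key exactly when two conditions hold. The entries of larger key number fewer than $H$, and adding the entries of this key brings the count to at least $H$. Only one arm has entries of this key.

For each arm, the count and reward above the key, and at the key, depend only on its own tape. A forward pass computes their joint law by recording the state, the running minimum index and these totals. With rewards in multiples of $1/d$, the table has polynomial size.

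The tapes are independent, so convolution over arms gives the law of $V_B$ on this event. The event that all tapes together have fewer than $H$ entries is handled in the same way. Summing over these disjoint events gives the law of $V_B$.
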